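# When Intervention Undoes Selection: Recovering the General Population from Experiments on a Selected One

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjects usually enter an experiment because of their state before any intervention. Such experiments are widely held to describe only the enrolled, unless external data or knowledge of the selection rule is available. We show that, in the selection-before-intervention model of Dai et al. (2025), the experiments themselves can undo the bias. Selection acts on one potential outcome while the experiment measures another, and exchanging the two gives an equation for the unknown selection weights. For every causal DAG and selection structure on $n$-state variables, we give a necessary and sufficient graphical criterion for a causal effect in the *unselected* population to be generically identifiable. There are only two obstructions, each involving at most two variables. In particular, on three or more variables, every non-root mechanism is generically recovered even when selection depends on all the variables. No unbiased sample, parametric form or repeated measurement is needed. We also give an algorithm that performs the recovery when the graph is unknown.

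## 1 Introduction

Trials enroll patients, A/B tests reach existing users, and perturbation screens use particular cells. The mechanisms under study also operate in everyone who was left out. Randomization does not close this gap, because it takes place after enrollment.

Dai et al. (2025) gave a causal model for this situation. Each subject has a basal world, in which selection occurs, and an experimental world, in which data are recorded. The two worlds share their exogenous noise. They characterized the resulting conditional independencies, gave a sound discovery algorithm, and left causal inference in the model open. In their analysis, the coupling between the worlds is an obstacle that creates spurious dependencies.

We ask the question that motivates the study of selection bias: *what can experiments on the selected reveal about the general population?* Existing answers require selection to be ignorable in a suitable sense, or use unbiased external data or distributional restrictions (Bareinboim et al., 2014; Correa et al., 2019; Qiu et al., 2026; see Appendix C). We find that the coupling between the worlds can replace all three.

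**Contributions:** We show that a three-arm trial under outcome-dependent selection yields the population risks in closed form (§2). We prove that, for an $n$-state outcome, $2n$ treatment levels generically undo an arbitrary selection rule that depends on the outcome at each level, whereas $2n-2$ levels do not (§3.2). Our main result is a complete graphical criterion for generic identification of population effects (§3.4). We then give an algorithm that learns the DAG, the selection structure and the identifiable non-root mechanisms together (§4).

## 2 Motivation

We recall why recovery appears impossible (§2.1), carry it out in an example (§2.2), and explain why it works (§2.3).

### 2.1 Revisiting Recovery from Selection Bias

Consider $Z\to Y\to S$, with data recorded only when $S=1$. Observation gives $p(y\mid z)\sigma(y)$ up to normalization, where $\sigma(y)=\Pr(S=1\mid Y=y)$. Any positive $\sigma$ fits these data once $p$ is adjusted. Odds ratios are therefore recoverable, but risks are not (Didelez et al., 2010; Bareinboim & Pearl, 2012). If selection follows the intervention, setting $Z=z$ returns the same distribution and adds nothing. The situation changes when selection comes first.

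### 2.2 How a Biased Trial Reveals the Population

**Example 1.** Let $Z\in\{0,1\}$ indicate natural use of a drug, and let $Y_0,Y_1\in\{0,1\}$ indicate a symptom without and with it. A symptomatic person is $\tau$ times as likely to be enrolled as an asymptomatic one, with $\tau$ unknown. The enrolled are randomized to three arms and measured once.

In the arm left alone, 20% take the drug. The symptom rate is $0.72$ among them and $0.60$ among the others. In the arms forced off and on the drug, the rates are $0.516$ and $0.364$. The trial thus shows a clear benefit.

Write $r_{zv}=\Pr(Y_v=1\mid Z=z,S=1)$. The first arm gives $r_{00}=0.60$ and $r_{11}=0.72$. Subtracting these groups from the forced arms, as is standard for binary treatments (Pearl, 2009), gives $r_{10}=0.18$ and $r_{01}=0.275$. We will prove that, for $\tau\neq1$,

$$\tau=\frac{(1-r_{10})\,r_{00}-(1-r_{01})\,r_{11}}{r_{10}\,(1-r_{00})-r_{01}\,(1-r_{11})} \tag{1}$$

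whenever the denominator is nonzero. Here $\tau=6$. Dividing the observed odds by $6$ gives $\Pr(Y_0=1)=0.2$ and $\Pr(Y_1=1)=0.3$. In the general population the drug is harmful, and the enrolled subjects alone tell us by how much. ∎

### 2.3 Why Recovery Is Possible When Selection Comes First

Subjects with natural treatment $0$ who are assigned $1$ were selected on $Y_0$ and are measured on $Y_1$. For the opposite group the roles are reversed. Now weight each measured outcome by the selection weight it would have received. Both groups are then weighted on both potential outcomes, so their average weights must agree. The only unknowns in this equation are the weights. The rest of the paper determines when such equations identify them.

## 3 Causal Model and Identifiability of the General Population

We define the model (§3.1), develop two ways to recover a mechanism (§3.2, §3.3), and combine them into the criterion (§3.4). Proofs are in Appendix A.

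Let $\mathcal G$ be a DAG on $[D]\cup S$. The selection vertices $S_1,\dots,S_T$ are childless and have parent sets $C_t\subseteq[D]$. Every $X_i$ takes values in $[n]$, with $n\ge2$. Write $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$, and count each vertex among its own ancestors. A *root* has no parents. A vertex is *directly selected* if it lies in some $C_t$, and *ancestrally selected* if it lies in $\mathrm{an}(S)$.

### 3.1 Models and Experiments

We express the model of Dai et al. through the response functions $F_i=f_i(\cdot,\epsilon_i)$ of Balke & Pearl (1994).

**Definition 1 (Model).** A subject consists of independent random functions $F_i:[n]^{\mathrm{pa}(i)}\to[n]$ with laws $P_i$. Its basal values solve $X_i^*=F_i(X^*_{\mathrm{pa}(i)})$. It is enrolled with probability

$$\Pr(S=\mathbf 1\mid F)=s(X^*),\qquad s(x)=\prod_t s_t(x_{C_t}),\qquad 0<s_t\le1 .$$

The parameter $\theta=((P_i),(s_t))$ ranges over a product $\Theta_{\mathcal G}$ of simplices and boxes. "Almost every" (a.e.) and "generic" refer to Lebesgue measure on this set.

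The *population kernels* are $p_i(y\mid u)=\Pr(F_i(u)=y)$. They determine all interventional distributions of the general population by truncated factorization.

An experiment may run each mechanism of an enrolled subject *once*, on an input of the experimenter's choice. We call running $F_i$ on a chosen input $v$ a *probe*. It is the soft intervention that replaces $f_i(X_{\mathrm{pa}(i)},\epsilon_i)$ by $f_i(v,\epsilon_i)$, as when a user is shown a substitute price. Probes are edge interventions (Shpitser & Tchetgen Tchetgen, 2016), and the one-run restriction follows Raghavan & Bareinboim (2025).

**Definition 2 (Experimental data).** The data of $\theta$ are the probabilities

$$d_\theta(u_1,\dots,u_D;y)=\Pr\big(F_i(u_i)=y_i\text{ for all }i\mid S=\mathbf 1\big).$$

These determine the observational distribution $p^{(0)}$, all hard and shift interventions, and every adaptive one-run experiment. They never record a variable both before and after an intervention. Our negative results hold even when all of $d_\theta$ is known. For a known graph, our positive results probe at most two mechanisms per subject, and ordinary interventions often suffice (Appendix B.1).

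**Definition 3 (Identifiability).** A quantity is *identified at $\theta$* if it has the same value at every $\theta'\in\Theta_{\mathcal G}$ with $d_{\theta'}=d_\theta$.

The competing parameter $\theta'$ need not be generic or close to $\theta$.

### 3.2 Recovery by Reciprocity

Start with a treatment $Z\in[m]$, $m\ge2$, and an independent response function $F:[m]\to[n]$ with law $P$ and marginals $p_z$. Subjects are enrolled with probability proportional to $\sigma(Z,F(Z))>0$. Define the normalized weights and the data by

$$A_z(y)=\frac{\sigma(z,y)}{N_z},\qquad N_z=\mathbb E\,\sigma(z,F(z)),$$

$$R_{zv}(y)=\Pr(F(v)=y\mid Z=z,S=1)=\mathbb E\big[A_z(F(z))\,\mathbb 1\{F(v)=y\}\big].$$

Put $q_z=R_{zz}$. Since $p_z=q_z/A_z$ entrywise, recovering the population amounts to finding $A$. Consider the following system in positive vectors $b_1,\dots,b_m\in\mathbb R^n$:

$$\langle q_z,1/b_z\rangle=1,\qquad \langle R_{zv},b_v\rangle=\langle R_{vz},b_z\rangle\qquad(z,v\in[m]). \tag{2}$$

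Call $b$ *normalized* if it satisfies the first group of equations, and *outcome-only* if all the $b_z$ are proportional.

**Lemma 1 (Reciprocity).** *Both $b\equiv1$ and $b=A$ solve (2). If $P$ has full support and every $\sigma(z,\cdot)$ is nonconstant, then $R_{zv}\ne q_v$ for some $z,v$. In that case, every $(P',\sigma')$ with the same data has weights $A'\not\equiv1$.*

The population is therefore identified whenever (2) has no third solution.

**Theorem 1 (How many treatment levels undo selection?).** *Suppose every $\sigma(z,\cdot)$ is nonconstant.*

1. *If $m\ge2n$, then for every such $\sigma$ and a.e. $P$, the only solutions of (2) are $1$ and $A$.*
2. *If $m\ge3$ and $\binom m2\ge n$, then for every such $\sigma$ and a.e. $P$, every outcome-only solution is $1$ or $A$. The same holds for $m=n=2$ if $A$ is outcome-only.*
3. *If $m\le2n-2$, then for a.e. $(P,\sigma)$, some $(P',\sigma')$ has the same data and different marginals $(p'_z)$.*

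At the remaining value $m=2n-1$, the proof shows that (2) generically has finitely many solutions. This case is not needed below.

### 3.3 Recovery Through Other Variables

In a larger graph, the other variables divide the enrolled into groups that were selected on $X_i^*$ in different ways.

**Definition 4 (Linked and enclosed vertices).** An ancestrally selected vertex $i$ is *linked* if it has an ancestrally selected child in $[D]$, or if $i\in C_t\not\subseteq\mathrm{fa}(i)$ for some $t$. Otherwise it is *enclosed*.

Fix a non-root $i$ and let $U=X^*_{\mathrm{pa}(i)}$. A *cohort at $u$* is an event

$$E=\{F_l(x_{\mathrm{pa}(l)})=x_l\text{ for all }l\in L\},$$

where $x_{\mathrm{pa}(i)}=u$ and $\mathrm{an}(i)\setminus\{i\}\subseteq L\subseteq[D]\setminus\{i\}$. Such an event implies $U=u$. The row vector $c_E(v)=\big(\Pr(E,F_i(v)=y\mid S=\mathbf 1)\big)_y$ is a marginal of $d_\theta$. Let

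$$K_{uv}(y,y')=\Pr(F_i(v)=y'\mid F_i(u)=y)$$

be the transition matrix between two potential outcomes in the *general* population.

**Lemma 2 (What do all cohorts share?).** *For every positive selection function $s$ and every cohort $E$ at $u$, we have $c_E(v)=c_E(u)K_{uv}$.*

If the vectors $c_E(u)$ span $\mathbb R^n$, this determines $K_{uv}$. This inversion step is that of Wu & Mao (2025), who assume a common transition matrix across trials. Here the invariance follows from the model. It also holds in *both* directions, on different cohorts, and that is what removes the bias. Indeed,

$$p_i(y\mid u)\,K_{uv}(y,y')=p_i(y'\mid v)\,K_{vu}(y',y). \tag{3}$$

So for any fixed $v\neq u$ and $y'$, we have $p_i(y\mid u)\propto K_{vu}(y',y)/K_{uv}(y,y')$.

**Lemma 3 (When are there enough cohorts?).** *Let $i$ be a linked non-root. For a.e. $\theta$, the vectors $c_E(u)$ span $\mathbb R^n$ for every $u$. Hence $p_i$ and the joint law of every pair $(F_i(u),F_i(v))$ are identified, even against competitors with an arbitrary positive selection function.*

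If $i$ is not ancestrally selected, the data depend on $P_i$ only through $p_i$, and these joint laws are generically not identified. Selection can thus make quantities such as the fraction of people harmed by a treatment identifiable, although unbiased experiments leave them undetermined.

### 3.4 Graphical Criterion for Identifiability

**Definition 5 (Masked vertices).** A vertex $i$ is *masked* if either

- **(M1)** $i$ is a directly selected root, or
- **(M2)** $i$ is enclosed, has exactly one parent $j$, and $C_t=\{i,j\}$ for some $t$.

For disjoint $I,O\subseteq[D]$, the *population effect of $X_I$ on $X_O$* is the family $\Pr(x_O\mid \mathrm{do}(x_I))$, without conditioning on selection. Let $W(I,O)$ be the set of vertices with a directed path to $O$, possibly of length zero, that contains no vertex of $I$.

**Theorem 2 (Graphical criterion for population effects).** *For every $\mathcal G$, every $n\ge2$, and all disjoint $I,O$:*

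1. *If $W(I,O)$ contains no masked vertex, the population effect of $X_I$ on $X_O$ is identified at a.e. $\theta$.*
2. *Otherwise, at a.e. $\theta$ it is not identified.*

*In particular, the whole population distribution is generically identified if and only if no vertex is masked.*

**Example 2.** The pest-control graph $1\to2\to3\to S$ of Dai et al. has no masked vertex. Experiments on the enrolled fields therefore generically determine the distribution of all fields. In their clinical graph $1\to S\leftarrow2$, both vertices are masked.

Next take any DAG on $D\ge3$ variables and one selection vertex with $C_1=[D]$. Observation now says nothing about the population, since any positive distribution can be selected into any other. Yet only the roots are masked, so every other kernel is generically identified. ∎

## 4 Algorithm: Population Recovery with an Unknown Graph

When the graph is unknown, a probe supplies values for all other variables, and the mechanism reads those of its parents. Define the *selection structure*

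$$\Delta(\mathcal G)=\{C\neq\varnothing: C\subseteq C_t\text{ for some }t\}\setminus\{\{r\}:r\text{ a root}\}.$$

Let $\partial_C$ take the difference between $x_l=2$ and $x_l=1$ successively for all $l\in C$, with the other coordinates fixed at $1$. The following algorithm takes $d_\theta$ as input.

**Step 1. Find the DAG.** Put $k\to i$ if the law of the output of mechanism $i$ depends on the input supplied for $k$.

**Step 2. Recover the kernels.** For each non-root $i$, compute $R_{uv}(y)=\Pr(F_i(v)=y\mid U=u,S=\mathbf 1)$. Apply the first rule that fits.

- (a) If the vectors $c_E(u)$ span $\mathbb R^n$ for every $u$, use Lemma 2 and (3).
- (b) If $R_{uv}=q_v$ for all $u,v$, return $p_i(\cdot\mid u)=q_u$.
- (c) Find a solution $b\not\equiv1$ of (2), required to be outcome-only if $i$ has one parent. Return $p_i(\cdot\mid u)=q_u/b_u$. If there is no such solution, flag $i$.

**Step 3. Recover the selection structure.** Let $g$ be $p^{(0)}$ divided by all returned kernels. Output every nonempty $C$, other than a single root, that lies in the family of a flagged vertex or has $\partial_C\log g\neq0$.

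**Theorem 3 (Soundness and completeness).** *Let $n\ge3$, or let $n=2$ and suppose that no vertex satisfies (M2). For a.e. $\theta$, the algorithm returns the DAG on $[D]$ and $\Delta(\mathcal G)$. It flags exactly the vertices satisfying (M2), and returns the population kernel of every other non-root. Conversely, two graphs with the same DAG and the same $\Delta$ generate the same set of data.*

Selection on a single root cannot be detected. Recovering the distribution of a root therefore needs the prior knowledge, available in Theorem 2, that it is not directly selected.

## 5 Conclusion and Limitations

When selection precedes intervention, experiments on the enrolled generically determine every population mechanism except those at masked vertices.

The criterion assumes a common finite state space, positive selection probabilities and known interventions. From Dai et al. it inherits causal sufficiency and noise that persists from enrollment to experiment. Genericity ranges over all laws of response functions, so the theorems do not cover null subfamilies such as additive-noise mechanisms. Appendix B gives sufficient conditions for ordinary interventions and for continuous outcomes, but complete criteria for general graphs in those settings remain open. We study identification only. Estimation will be difficult near the exceptional set, as the denominator of (1) shows.

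## A Proofs of Main Results

All exceptional sets below are semialgebraic, hence measurable, so Fubini's theorem applies. A semialgebraic set is null exactly when it has empty interior. We also use the fibre dimension formula: if every fibre of a semialgebraic surjection has dimension $k$, then the dimension of its domain is $k$ plus that of its image (van den Dries, 1998, Chapter 4, §1). Applying this to the two projections of a product gives the following.

**Counting principle.** Let $\Omega$ be a semialgebraic open subset of an affine space, and let $B$ and $\mathcal I\subseteq\Omega\times B$ be semialgebraic. Suppose the section of $\mathcal I$ at each $b\in B$ is empty or has codimension at least $e$ in $\Omega$. Then for a.e. $\omega\in\Omega$, the section at $\omega$ is finite if $e\ge\dim B$, and empty if $e>\dim B$.

### Proof of Lemma 1

The $R_{zv}$ are probability vectors, so $1$ is a solution. For $b=A$ we have $\langle q_z,1/A_z\rangle=\sum_yp_z(y)=1$, and both sides of the second equation equal $\mathbb E[A_z(F(z))A_v(F(v))]$.

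Suppose $R_{zv}=q_v$ and $R_{vz}=q_z$ for some $z\ne v$. This expectation then equals both $\mathbb E A_v(F(v))^2$ and $\mathbb E A_z(F(z))^2$. Hence $A_z(F(z))=A_v(F(v))$ almost surely. This contradicts full support, since $A_z$ is nonconstant. Finally, any model with $A'\equiv1$ has $R_{zv}=q_v$ for all $z,v$. ∎

### Proof of Theorem 1, parts 1 and 2

Fix $\sigma$. The marginals $p=(p_z)$, which we take positive, determine $A$ and $q$. We first choose $p$ generically, and then choose $P$ generically given $p$.

**Step 1: normalized vectors in the span of $A_z$ and $1$.** Let

$$\Gamma_z=\{(\lambda,\mu):\ \lambda A_z+\mu>0,\ \langle q_z,1/(\lambda A_z+\mu)\rangle=1\}.$$

This set depends only on $p_z$ and contains $(1,0)$ and $(0,1)$. Fix any other $(\lambda,\mu)$. We claim that the $p_z$ with $(\lambda,\mu)\in\Gamma_z$ form a set with empty interior. Membership requires

$$\sum_y\frac{p_z(y)\,\sigma(z,y)}{\lambda\sigma(z,y)+\mu N_z}=1. \tag{4}$$

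Positivity excludes $(0,0)$. If exactly one of $\lambda,\mu$ is zero, the left side is $1/\lambda$ or $1/\mu$, which is not $1$.

Let $\lambda\mu\ne0$, and suppose (4) holds on an open set. It is then an identity of rational functions of $p_z$. Choose $y_1,y_2$ with $\sigma_1=\sigma(z,y_1)\neq\sigma_2=\sigma(z,y_2)$, and restrict to the line $p_z=(1-h)\delta_{y_1}+h\delta_{y_2}$. On this line $N_z=(1-h)\sigma_1+h\sigma_2$ is nonconstant, so no denominator vanishes identically. Thus

$$\frac{(1-h)\sigma_1}{\lambda\sigma_1+\mu N_z}+\frac{h\sigma_2}{\lambda\sigma_2+\mu N_z}\equiv1 .$$

The two denominators vanish at different values of $h$, so each zero must be cancelled by its own numerator. This gives $\lambda\sigma_1+\mu\sigma_2=0=\lambda\sigma_2+\mu\sigma_1$. Hence $\sigma_1^2=\sigma_2^2$, a contradiction. The claim follows.

The vectors $p_z$ vary independently, so membership in $k$ of the sets $\Gamma_z$ has codimension at least $k$. Apply the counting principle with $B=\mathbb R^2\setminus\{(1,0),(0,1)\}$. For a.e. $p$ and all distinct $z,v,w$,

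$$\Gamma_z\cap\Gamma_v\text{ is finite},\qquad\Gamma_z\cap\Gamma_v\cap\Gamma_w=\{(1,0),(0,1)\}. \tag{5}$$

Fix such a $p$. Let $\Omega_p$ be the set of full-support laws with these marginals. It is a nonempty open subset of an affine space.

**Step 2: the conditions imposed by one candidate.** Fix a normalized $b$. Call distinct $z,v$ *tied* if $b_z=\lambda A_z+\mu$ and $b_v=\lambda A_v+\mu$ for a common $(\lambda,\mu)$. Since $A_z$ is nonconstant, $b_z$ determines these coefficients. Ties therefore partition $[m]$ into classes. Let $e(b)$ be the number of untied pairs.

We claim that the set of $P\in\Omega_p$ for which $b$ solves (2) is empty or has codimension at least $e(b)$. The equation for $\{z,v\}$ is

$$\ell_{zv}(P):=\mathbb E_P\big[A_z(F(z))\,b_v(F(v))-b_z(F(z))\,A_v(F(v))\big]=0 .$$

Take $\alpha,\beta\in\mathbb R^n$ with $\langle p_z,\alpha\rangle=\langle p_v,\beta\rangle=0$, and perturb $P$ in the direction

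$$f\mapsto\alpha(f(z))\,\beta(f(v))\prod_wp_w(f(w)).$$

This preserves all univariate marginals, and all bivariate marginals except that of $\{z,v\}$. So it changes only $\ell_{zv}$, at the rate

$$\langle p_z\alpha,A_z\rangle\langle p_v\beta,b_v\rangle-\langle p_z\alpha,b_z\rangle\langle p_v\beta,A_v\rangle .$$

Write a bar for a vector modulo constants. The rate vanishes for all $\alpha,\beta$ exactly when $\bar A_z\otimes\bar b_v=\bar b_z\otimes\bar A_v$. As $\bar A_z,\bar A_v\ne0$, this means that $b_z=\lambda A_z+\mu_z$ and $b_v=\lambda A_v+\mu_v$ with a common $\lambda$. In that case $\ell_{zv}\equiv\mu_v-\mu_z$.

For an untied pair, therefore, either the equation never holds, or $\ell_{zv}$ can be varied without changing any other equation. The claim follows.

**Step 3: part 1.** Consider the normalized $b$ with a given partition, and let $k$ be the number of its singleton classes. By (5), each larger class has finitely many choices of vectors. Each singleton contributes at most $n-1$ dimensions, because $q_z/b_z$ is a probability vector. These candidates thus form a set of dimension at most $k(n-1)$.

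- If $k\ge1$, then $e(b)\ge k(m-1)/2>k(n-1)$, since $m\ge2n$.
- If $k=0$ and there are at least two classes, then $e(b)\ge1>0$.

By the counting principle, for a.e. $P\in\Omega_p$ every solution has a single class. By (5), it is then $1$ or $A$. For $m=2n-1$ the strict inequality in the first case becomes an equality, and the principle gives finitely many solutions.

**Step 4: part 2.** A normalized outcome-only $b$ is determined by any one $b_z$, so these candidates form a set of dimension $n-1$.

Let $m\ge3$ and $\binom m2\ge n$. Candidates without ties have $e(b)=\binom m2>n-1$, and are excluded for a.e. $P$. By (5), only finitely many candidates have a tie. Those with at least two classes have $e(b)\ge1$ and are also excluded. Those with one class are $1$ or $A$.

Now let $m=n=2$, and use the notation of Example 1. For a normalized $b$ with $b_z\propto(1,\rho)$, system (2) reads

$$(1-r_{10}+r_{10}\rho)(1-r_{00}+r_{00}/\rho)=(1-r_{01}+r_{01}\rho)(1-r_{11}+r_{11}/\rho).$$

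Multiplying the difference of the two sides by $\rho$ gives a polynomial of degree at most two, with roots $1$ and $\tau\ne1$. Its constant and quadratic coefficients are the numerator and denominator of (1).

Scale $\sigma(z,\cdot)$ to $(1,\tau)$ and put $\pi_{yy'}=\Pr(Y_0=y,Y_1=y')$. The quadratic coefficient equals

$$\frac{(\pi_{10}+\tau\pi_{11})(\pi_{00}+\pi_{01})-(\pi_{01}+\tau\pi_{11})(\pi_{00}+\pi_{10})}{N_0N_1}=\frac{(\pi_{10}-\pi_{01})(\pi_{00}-\tau\pi_{11})}{N_0N_1}.$$

This is nonzero for a.e. $P$. There is then no third root, and taking the product of the roots gives (1). ∎

### Proof of Theorem 1, part 3

Let $\mathcal M$ be the set of pairs $(R,b)$ in which the $R_{zv}$ are positive probability vectors, $b$ solves (2), and every $b_z$ is nonconstant. The vectors $R_{zv}$ and $q_z/b_z$ give $m^2(n-1)+m(n-1)$ coordinates. Each pair $\{z,v\}$ imposes one nontrivial affine equation on its own variables $(R_{zv},R_{vz})$. Thus $\mathcal M$ is a manifold, and since $m\le2n-2$,

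$$\dim\mathcal M=m^2(n-1)+m(n-1)-\tbinom m2>m^2(n-1). \tag{6}$$

We show that $\Phi:(P,\sigma)\mapsto(R,A)\in\mathcal M$ is an open map on the set where $P$ has full support and the rows of $\sigma$ are nonconstant.

Let $(R',b)\in\mathcal M$ be close to $(R,A)$. Set $p'_z=q'_z/b_z$ and $\sigma'(z,\cdot)=N_zb_z$. For each $z<v$ we need a joint probability matrix $J'=J'_{zv}$ with

$$J'1=p'_z,\qquad J'b_v=R'_{vz},\qquad J'^{\top}1=p'_v,\qquad J'^{\top}b_z=R'_{zv}. \tag{7}$$

Extend $(1,A_z)$ and $(1,A_v)$ to bases of $\mathbb R^n$. They remain bases when $A$ is replaced by $b$. In the resulting bases, (7) prescribes the first two rows and the first two columns of the bilinear form $J'$.

These prescriptions overlap in four entries. For $1^\top J'1$, $b_z^\top J'1$ and $1^\top J'b_v$, both give the value $1$. For $b_z^\top J'b_v$, they agree by (2). Give the remaining entries their values under the joint probability matrix $J_{zv}$ of $P$. This solves (7), and $J'_{zv}\to J_{zv}$ as $(R',b)\to(R,A)$.

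For any family $J$ with consistent marginals $p$, the signed measure

$$\Lambda_J(f)=\prod_wp_w(f(w))+\sum_{z<v}\big(J_{zv}-p_zp_v^\top\big)(f(z),f(v))\prod_{w\ne z,v}p_w(f(w))$$

has bivariate marginals $J_{zv}$. Hence $P'=P+\Lambda_{J'}-\Lambda_J$ has bivariate marginals $J'_{zv}$. It is close to $P$, and therefore positive. By (7), $\Phi(P',\sigma')=(R',b)$. So $\Phi$ is open.

Let $\mathcal M_0$ consist of the points of $\mathcal M$ that are isolated among those with the same $R$. Its projection to $R$ has finite fibres, so $\dim\mathcal M_0\le m^2(n-1)$. By (6), it has empty interior in $\mathcal M$. As $\Phi$ is open, $\Phi^{-1}(\mathcal M_0)$ has empty interior and is null.

Outside this null set, there are points $(R,b)\in\mathcal M$ with $b\neq A$ arbitrarily close to $(R,A)$. By the construction above, those close enough come from models with data $R$ and marginals $q/b\ne p$. ∎

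### Proof of Lemma 2

Let $X^{[y]}$ solve the structural equations with $X_i$ set to $y$. The variables $X^{[y]}$ and $U$ are functions of $F_{-i}$, and $X^*=X^{[F_i(U)]}$.

For an event $E\subseteq\{U=u\}$ determined by $F_{-i}$, put $\sigma_E(y)=\mathbb E[\mathbb 1_E\,s(X^{[y]})]$. Independence of $F_i$ and $F_{-i}$ gives

$$\Pr(E,\,F_i(v)=y',\,S=\mathbf 1)=\sum_y\sigma_E(y)\,p_i(y\mid u)\,K_{uv}(y,y'). \tag{8}$$

Taking $v=u$ shows that $c_E(u)$ has entries $\sigma_E(y)p_i(y\mid u)/\Pr(S=\mathbf 1)$. Substituting this into (8) proves the lemma. ∎

### Proof of Lemma 3

Fix $u$. We choose cohorts $E_1,\dots,E_n$ for which $\det(\sigma_{E_a}(y))_{a,y}$ is a nonzero polynomial in $\theta$. It suffices to find one point in the closure of $\Theta_{\mathcal G}$ where it does not vanish.

Start from the point where every $F_l$ is a constant function with a uniformly distributed value, and every $s_t\equiv1$. Let $k$ be a vertex that makes $i$ linked, and take $L=(\mathrm{an}(i)\setminus\{i\})\cup\{k\}$.

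*Case 1: $i,k\in C_t$ and $k\notin\mathrm{fa}(i)$.* Set $s_t=\mathbb 1\{x_i=x_k\}$. Define $E_a$ by the assignment equal to $u$ on $\mathrm{pa}(i)$, to $a$ at $k$, and to $1$ elsewhere. Then $\sigma_{E_a}(y)=n^{-|L|}\mathbb 1\{y=a\}$.

*Case 2: $k$ is an ancestrally selected child of $i$.* Choose a directed path $k=k_0\to\dots\to k_r$ with $k_r\in C_t$. Let $k_1,\dots,k_r$ copy their predecessors, and set $s_t=\mathbb 1\{x_{k_r}=1\}$. Let $F_k$ output $\xi_{x_i}$, where $\xi_1,\dots,\xi_n$ are independent and uniform on $[n]$. Define $E_a$ by the assignment equal to $u$ on $\mathrm{pa}(i)$, to $a$ at $i$, and to $1$ elsewhere. Then

$$\sigma_{E_a}(y)=n^{1-|L|}\Pr(\xi_a=\xi_y=1).$$

This matrix is a positive multiple of $(n-1)\mathrm{Id}+11^\top$.

In both cases the matrix is nonsingular. So for a.e. $\theta$, the law $P_i$ has full support and the vectors $c_{E_a}(u)$ form a basis for every $u$. By Lemma 2, any competitor with the same data has the same matrices $K_{uv}$. These are positive for $u\ne v$, so (3) determines $p_i$, and with it the joint laws. ∎

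### Proof of Theorem 2

We may assume that all $P_i$ have full support. Then $p^{(0)}>0$, so every competitor also has positive kernels.

**Reduction for an enclosed vertex.** Let $i$ be an enclosed non-root. Write $s=\sigma\cdot s^-$, where $\sigma(x_{\mathrm{pa}(i)},x_i)$ is the product of the factors involving $i$. No proper descendant of $i$ in $[D]$ is ancestrally selected, so $s^-(X^*)$ is a function of $F_{-i}$. Therefore

$$\Pr(F_i(v)=y,\,S=\mathbf 1\mid F_{-i})=s^-(X^*)\,N_U\,R_{Uv}(y), \tag{9}$$

where $N$ and $R$ belong to the two-variable model $(P_i,\sigma)$ with $m=n^{|\mathrm{pa}(i)|}$.

Equation (9) has two consequences. First, the data determine $R$, by conditioning on $U$. Second, they depend on $(P_i,\sigma)$ only through $R$ and the ratios between the $N_u$. Since $i$ is directly selected, all rows of $\sigma$ are nonconstant for a.e. $\theta$.

**Part 1.** By truncated factorization, the effect is a function of the kernels of $W(I,O)$. It suffices to identify $p_i$ for each unmasked $i$. The following cases are exhaustive.

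1. *$i$ is not ancestrally selected.* Then $F_i$ is independent of $(F_{-i},S)$, so $p_i$ is the corresponding conditional of $p^{(0)}$.
2. *$i$ is a linked non-root.* Apply Lemma 3.
3. *$i$ is enclosed and has at least two parents.* Then $m\ge n^2\ge2n$. Apply Lemma 1 and Theorem 1(1).
4. *$i$ is enclosed and has one parent.* As (M2) fails, every $C_t$ containing $i$ equals $\{i\}$. The weights of both $\theta$ and its competitor are thus outcome-only. Apply Lemma 1 and Theorem 1(2) with $m=n$, noting that $\binom n2\ge n$ for $n\ge3$.
5. *$i$ is a root that is not directly selected.* A masked child of $i$ would share a selection vertex with $i$. So no child is masked, and cases 1–4 identify the kernels of all children. Divide $p^{(0)}\propto s\prod_lp_l$ by these kernels. The only remaining factor that involves $x_i$ is $p_i(x_i)$, which is then determined by normalization.

**Part 2.** Let $i\in W(I,O)$ be masked. We construct a competitor that changes $p_i$ and no other kernel. Below, $c>0$ is a constant small enough to keep the modified factor at most $1$.

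Under (M1), choose $t$ with $i\in C_t$ and any positive $p_i'\ne p_i$. Replace $p_i$ by $p_i'$ and $s_t$ by $c\,s_t\,p_i/p_i'$. The law of $F$ given $S=\mathbf 1$ is unchanged.

Under (M2), let $C_t=\{i,j\}$. With the other factors fixed, $s_t\mapsto\sigma$ is an invertible linear map. Also $m=n\le2n-2$. So for a.e. $\theta$, Theorem 1(3) gives $(P_i',\sigma')$ with the same $R$ and with $p_i'\ne p_i$. Rescale the rows of $\sigma'$ so that $N'=N$. Replace $P_i$ by $P_i'$ and $s_t$ by $c\,s_t\,\sigma'/\sigma$. By (9), the data are unchanged.

In both cases, $p'_i$ is chosen without reference to $(P_l)_{l\ne i}$. The difference between the two effects is therefore a vector of polynomials in these laws. We show that it is not identically zero.

Take a directed path from $i$ to some $o\in O$ that avoids $I$, and let each vertex after $i$ copy its predecessor. Under (M2), also choose $z$ with $p_i'(\cdot\mid z)\ne p_i(\cdot\mid z)$ and make $X_j=z$. This is done by the intervention if $j\in I$, and by a constant mechanism otherwise. The two models then give $X_o$ different laws. Hence the effects differ for a.e. $\theta$. ∎

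### Proof of Theorem 3

*Step 1.* If $k\notin\mathrm{pa}(i)$, the input for $k$ has no effect. If $k\in\mathrm{pa}(i)$, take inputs $u,v$ that differ only at $k$. The polynomial

$$\Pr(F_i(u)=u_k,S=\mathbf 1)-\Pr(F_i(v)=u_k,S=\mathbf 1)$$

equals $1$ when $s\equiv1$ and $F_i$ copies $k$. It is therefore nonzero for a.e. $\theta$.

*Step 2.* By Lemma 3, rule (a) applies to every linked non-root and is correct. For any other non-root, (8) shows that all the $c_E(u)$ are proportional, so (a) does not apply. Among these vertices, Lemma 1 shows that (b) applies exactly to those not ancestrally selected, where it is correct.

The remaining vertices are enclosed. If such a vertex is unmasked, (c) returns its kernel by Theorem 1. If it satisfies (M2), then $n\ge3$, and $A$ is not outcome-only for a.e. $\theta$. Theorem 1(2) then leaves only the solution $1$, so the vertex is flagged.

*Step 3.* Up to a constant, $g$ is the product of $s$ and the kernels of the roots and flagged vertices. The family of a flagged vertex is one of the $C_t$, so its subsets are reported correctly.

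For any other nonempty $C$ that is not a single root, $\partial_C\log g=\partial_C\log s$. This vanishes if $C$ lies in no $C_t$. Otherwise it is a nonzero linear form in the values of the $\log s_t$, and so is nonzero for a.e. $\theta$.

*Converse.* A selection factor on a single root can be absorbed into the law of that root. Every other nonconstant factor of one graph involves a set contained in a selection set of the other graph, and can be multiplied into that factor. Neither operation changes the law of $F$ given $S=\mathbf 1$. ∎

## B More Elaborations on Experiments and State Spaces

### B.1 When Do Ordinary Interventions Suffice?

A *shift intervention* sets $X_l=F_l(X_{\mathrm{pa}(l)})+a_l \pmod n$ for chosen constants $a_l$, so all children of a variable receive the same value. Call a parent of $i$ *last* if it is not a proper ancestor of another parent of $i$.

**Proposition 1 (Recovery from ordinary interventions).** *Suppose that*

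- *every linked non-root $i$ has a last parent $j$ and a linking vertex $k$ with $j\notin\mathrm{pa}(k)$, and*
- *every enclosed vertex with at least two parents has two last parents.*

*Then Theorem 2 holds with shift interventions alone. For $n=2$, it holds with observation and hard interventions alone. Both conditions hold whenever $\mathcal G$, including its selection vertices, has no undirected cycle.*

*Proof.* Shifts reveal the joint law of $(F_l(x_{\mathrm{pa}(l)}))_l$ given $S=\mathbf 1$, for each single assignment $x$. A last parent of $i$ has no child in $\mathrm{an}(i)\setminus\{i\}$.

In the proof of Lemma 3, changing $x_j$ therefore changes the input of $i$ without affecting the cohort. This gives $K_{uv}$ for all $u,v$ that differ only at $j$, which suffices for (3).

In case 3 of Theorem 2, vary two last parents and fix the others. This gives a two-variable problem with $n^2$ levels for each fixed value. In case 4 the single parent is last. Cases 1 and 5 need no further experiments, and the negative direction remains true with fewer data.

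For $n=2$, hard interventions outside a set $L$ give $\Pr(F_l(x_{\mathrm{pa}(l)})=x_l\ \forall l\in L\mid S=\mathbf 1)$. By inclusion–exclusion, these determine the same joint laws.

Finally, a parent that is not last creates an undirected cycle, and so does an edge $j\to k$. ∎

### B.2 Continuous Outcomes and Hard Thresholds

The argument of §3.3 needs neither finite outcomes nor positive selection probabilities.

**Proposition 2 (Nonparametric recovery).** *Let $Z$ be binary and $V$ a covariate. Let $(Y_0,Y_1)$ be independent of $(Z,V)$, with a positive density on $\mathbb R^2$. Subjects are enrolled with an unknown probability $s(Z,V,Y_Z)\geq0$. Suppose that for each $z$, $\Pr(Z=z,S=1)>0$, and every bounded $g$ with $\mathbb E[g(Y_z)\mid V,Z=z,S=1]=0$ vanishes Lebesgue-a.e. Then the selected laws of $(Z,V,Y_0)$ and $(Z,V,Y_1)$ determine the population law of $(Y_0,Y_1)$ among all models of this form.*

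*Proof.* For bounded $\varphi$, let $g_\varphi(y)=\mathbb E[\varphi(Y_{1-z})\mid Y_z=y]$. As in Lemma 2,

$$\mathbb E[\varphi(Y_{1-z})\mid V,Z=z,S=1]=\mathbb E[g_\varphi(Y_z)\mid V,Z=z,S=1].$$

By hypothesis, two models with the same data have the same $g_\varphi$. They therefore have the same conditional densities in both directions. The ratio of these densities is $p_0(y)/p_1(y')$, which determines both marginals by normalization. ∎

For example, let $V$ be independent of $Z$ with a positive density, and enroll a subject when $V+Y_Z\ge c$. The condition on $g$ becomes $\int_{c-w}^\infty g\,p_z=0$ for a.e. $w$, which forces $g=0$ a.e. So every positive joint density is recovered under this rule, without the analyst knowing its form.

## C Related Work

**Selection and intervention.** The model is that of Dai et al. (2025), whose results concern conditional independencies and invariances. Luo et al. (2025) and Hou et al. (2026) study interventional discovery with selection and latent variables. Carey et al. (2025) characterize which structures arbitrary experiments can distinguish when selection acts on the intervened values. These works target the graph, whereas Theorem 2 concerns the distribution of those never enrolled.

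**Recovery from selection bias.** Graphical criteria for recovery from biased observations, with or without external data, are given by Bareinboim & Pearl (2012), Bareinboim et al. (2014) and Correa et al. (2019). Zhang et al. (2016) and Qiu et al. (2026) treat outcome-dependent selection by restricting the distributions. Abouei et al. (2024) and Chen & Mooij (2026) study effects within the selected population. Closest in method are Evans & Didelez (2015), who obtain generic recovery in discrete models from constraints on the observational distribution. Our equations come from experiments, and remain informative when that distribution is unconstrained.

**Biased trials.** Kline & Tamer (2018) give bounds and sufficient assumptions for identification under selective participation. Zaffalon et al. (2022) bound counterfactuals under selection. He et al. (2025) use twin networks to derive conditions for recovering experimental distributions. To our knowledge, the system (2), the formula (1), and the criterion of Theorem 2 have not appeared before.

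**Joint laws of potential outcomes.** Wu & Mao (2025) and Shahn & Madigan (2025) identify a transition matrix between potential outcomes by assuming that it is shared across studies or strata. They obtain joint laws in the sampled populations. That two compatible positive conditionals determine a joint law is classical (Arnold & Press, 1989). Lemma 3 and Proposition 2 combine these two ideas with the observation that selection before intervention supplies the strata for both conditionals.
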